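# Depth–Degree Trade-offs for $k$-Induction on Counted Probabilistic Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latticed $k$-induction turns a polynomial template into a piecewise bound on the expected output of a probabilistic loop. Yang et al. (POPL 2026) automated this idea and found experimentally that a larger depth $k$ often permits a smaller degree $d$. We prove unconditional limits on this exchange. First, consider loops that run $N$ times, have no conditionals, and only accumulate into their variables. For nonnegative return functions and $40kd^2<N$, $k$-induction improves on ordinary induction of the same weighted degree by a factor of at most $(1-40kd^2/N)^{-1}$. Second, we determine the trade-off for the simple random walk with an odd number $N$ of steps. For $2\le k\le N$ and $0<\varepsilon\le1/4$, the least degree that bounds the probability of a positive endpoint by $1/2+\varepsilon$ is $\min\{\varepsilon^{-2},(N/k)^{2/3}\}$, up to a factor polylogarithmic in $N/\varepsilon$. Third, the convex relaxation of 2-induction used by Yang et al. needs degree $\Theta(\min\{\varepsilon^{-2},N\})$ on this walk, even with the best weights. The lower bounds hold for every supporting invariant. The upper bounds impose the induction condition on the reachable states.

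## 1 Introduction

A standard way to bound the expected output of a probabilistic loop is to find a polynomial that dominates the output at termination and does not increase in expectation during an iteration. Accurate bounds may require a high degree, which makes the search expensive and numerically fragile.

Latticed $k$-induction [2] weakens this requirement by looking up to $k$ iterations ahead. Yang, Feng, Fu, Zhan, Ke and Wu [1] use it to obtain piecewise bounds from a single polynomial template. For nonlinear templates, they replace the minimum in the induction condition by a convex combination and solve a semidefinite program. In their experiments, depth 2 with a low degree usually outperforms ordinary induction with a higher degree.

In this work, we ask how much degree an increase in depth can save. There are two difficulties. (a) A lower bound must cover every way of choosing the lookahead, and this choice may depend arbitrarily on the state and on the coin flips. (b) A matching construction must encode many pieces in one polynomial, without adding variables to the program.

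For the first difficulty, we combine stopping times with inequalities for the derivatives of polynomials. This gives a simulation theorem for *accumulating loops*, which are counted loops without conditionals whose updates add lower-order terms to their variables. The class contains the loops of the benchmarks Bin0, Bin2, DepRV and Sum0 in [1]. With $N$ iterations and a nonnegative return function, depth $k=o(N/d^2)$ improves the best bound of weighted degree $d$ by only a factor $1+o(1)$ (Theorem 4.3). The threshold $N/d^2$ cannot be raised by more than $O(\log^2N)$ (Proposition 6.7).

For the second difficulty, we exploit the fact that a polynomial can oscillate fastest near the end of the counter's range. Together with a sharper lower bound, this settles the trade-off for the simple random walk. For odd $N$ and $0<\varepsilon\le1/4$, the following degrees are necessary and sufficient to bound the probability of a positive endpoint by $1/2+\varepsilon$.

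| Proof rule | Least degree | Source |
|---|---|---|
| 1-induction | $\Theta(\min\{\varepsilon^{-2},N\})$ | essentially known [4] |
| 2-induction, convex relaxation | $\Theta(\min\{\varepsilon^{-2},N\})$ | Theorem 5.4 |
| $k$-induction, $2\le k\le N$ | $\widetilde\Theta(\min\{\varepsilon^{-2},(N/k)^{2/3}\})$ | Theorems 5.3 and 6.1 |

The tilde hides a factor $O(\log^4(N/\varepsilon))$, in the upper bound only. As in the definition of potential functions in [1], the conditions are imposed on the reachable states.

Thus every depth $k=O(\varepsilon^3N)$ saves at most a constant factor in the degree. At the higher precision $\varepsilon=N^{-1/2}$, depth 2 already reduces the degree from $\Theta(N)$ to $\widetilde\Theta(N^{2/3})$, and the convex relaxation loses this saving.

*Technical Contributions.* The lower bound for the walk uses a polynomial weight in the loop counter to control adaptive stopping times, with no logarithmic loss. The construction alternates between the constant bound 1 and polynomials that are accurate only on an interval. The minimum in the induction operator then discards each polynomial outside its interval.

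## 2 Preliminaries

In this section, we recall $k$-induction, introduce the walk, and collect the classical facts that we use.

### 2.1 Probabilistic Loops and $k$-Induction

Fix a loop $\textbf{while}\,(\varphi)\,\{C\}$, an initial state $s^*$ and a return function $f$. Let $X_t$ be the state after $t$ iterations, kept constant after termination. Let $V(s)$ be the expected return value from $s$.

All our loops terminate within a fixed number of iterations and have finitely many reachable states. The bounded-update and concentration conditions of [1] therefore hold.

Write $pre_C(g)$ for the expected value of $g$ after one execution of $C$. For a function $h$ on states, put
$$\Phi(g)=[\neg\varphi]\cdot f+[\varphi]\cdot pre_C(g),\qquad H_0=h,\qquad H_{j+1}=\min\{\Phi(H_j),h\}.$$

**Definition 2.1 (Potentials [1]).** The function $h$ is a *$k$-potential* if $\Phi(H_{k-1})\le h$ on all reachable states. Its *bound* is $H_{k-1}(s^*)$.

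Monotonicity of $\Phi$ gives $H_0\ge H_1\ge\cdots$. Hence a $k$-potential is a $k'$-potential for each $k'\ge k$, with no larger bound.

The algorithms in [1] impose the condition on an invariant that contains the reachable states. This is a stronger requirement, so all our lower bounds apply to it.

### 2.2 The Random Walk

Let $N\ge3$ be odd. Our running example is
$$\text{Walk}:\qquad \textbf{while}\,(n>0)\,\{\ \{x:=x+1\}\,[1/2]\,\{x:=x-1\};\ n:=n-1\ \}$$
with $s^*=(N,0)$ and $f=[x>0]$.

Let $\xi_1,\xi_2,\dots$ be independent uniform signs and $W_t=\xi_1+\dots+\xi_t$. Then $X_t=(N-t,W_t)$ for $t\le N$, and $V(n,x)=\mathbb P(x+W_n>0)$. In particular, $V(s^*)=1/2$. At every reachable state, $n+x$ is odd.

For $t\ge1$, $x$ in the support of $W_t$, and $y\ge0$, we have
$$\mathbb P(W_t=x)\ge(2t)^{-1/2}e^{-x^2/t},\qquad \mathbb P(W_t\ge y)\le e^{-y^2/(2t)}.\tag{1}$$
The first inequality follows from the entropy bound for binomial coefficients [12, Ch. 10, Lemma 7]. The second is Hoeffding's inequality.

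For a univariate polynomial $p$, its *extension* is $\widehat p(n,x)=\mathbb E\,p(x+W_n)$. This is a polynomial of total degree at most $\deg p$, and $\widehat p(X_t)$ is a martingale.

At depth 2, Yang et al. write $\Phi(H_1)$ as a minimum. It has one term for each way of deciding, after the first iteration, whether to unfold again. Their relaxation replaces this minimum by a fixed convex combination. For Walk, at states with $n\ge2$, the relaxed condition reads
$$\mathbb E_s\big[(1-\kappa(\xi_1))\,h(X_1)+\kappa(\xi_1)\,h(X_2)\big]\le h(s),\tag{2}$$
where $\kappa(\xi)$ is the total weight of the terms that unfold after outcome $\xi$.

**Definition 2.2 (Relaxed Potentials).** A 2-potential for Walk is *relaxed* if, for some $\kappa:\{\pm1\}\to[0,1]$, it satisfies (2) at all reachable states with $n\ge2$.

This includes every solution of the relaxation, for any weights. It also includes every 1-potential, by taking $\kappa=0$.

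*Problem formulation.* For $0<\varepsilon\le1/4$ and $1\le k\le N$, let $D_k(N,\varepsilon)$ be the least total degree of a polynomial $k$-potential for Walk with bound at most $1/2+\varepsilon$. Define $D_2^{\rm rel}(N,\varepsilon)$ in the same way for relaxed potentials. These degrees are positive, since a constant potential has bound at least 1 when $k\le N$.

### 2.3 Polynomial Inequalities

We use three classical inequalities [7].

- *Bernstein.* A trigonometric polynomial $G$ of degree at most $D$ satisfies $\|G'\|_\infty\le D\|G\|_\infty$.
- *Markov.* If $\deg p\le D$ and $|p|\le1$ on $[-1,1]$, then $|p'|\le D^2$ there.
- *Chebyshev.* Under the same assumptions, $|p(x)|\le(2|x|)^D$ for $|x|\ge1$.

The Chebyshev polynomial $T_j$ satisfies $T_j(\cos\theta)=\cos j\theta$, and $T_j(1+y)\ge\frac12(1+\sqrt{2y})^j$ for $y\ge0$. We also use symmetrization [11]: a symmetric polynomial of degree $d$ in the signs $\xi_1,\dots,\xi_t$ is a polynomial of degree at most $\min\{d,t\}$ in $W_t$.

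For odd $N$ and even $2\le d<N$, some polynomial of degree at most $d$ in $N$ signs dominates $[W_N>0]$ and has mean at most $1/2+2\sqrt{2/d}$ [4, Proposition 4 and Theorem 10]. Symmetrizing it and taking the extension gives a 1-potential for Walk. For $d\ge N$, we can interpolate $f$ exactly. Hence
$$D_k(N,\varepsilon),\ D_2^{\rm rel}(N,\varepsilon)\ \le\ D_1(N,\varepsilon)=O(\min\{\varepsilon^{-2},N\}).\tag{3}$$

All constants implicit in our asymptotic notation are absolute.

## 3 An Overview of Our Approach

We explain informally where the exponent $2/3$ comes from, ignoring logarithms.

*Step 1: Reading $k$-induction as stopping.* A $k$-potential may grow along a run, provided that we can stop within $k$ steps with no growth in expectation. An accurate potential must therefore be close to $V$ at some stopping time in every window of $k$ steps. It may be huge elsewhere.

*Step 2: Locating the hard iterations.* The function $V(n,\cdot)$ rises from 0 to 1 over a width $\sqrt n$. Under the binomial weight, a polynomial of degree $d$ resolves widths down to $\sqrt{N/d}$. So only the last $L\approx N/d$ iterations cause trouble.

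*Step 3: Counting checkpoints.* To cross these iterations, the potential needs prescribed shapes at about $L/k$ values of the counter. A polynomial of degree $d$ that is controlled on $[0,N]$ has about $d\sqrt{L/N}$ oscillations available in $[0,L]$. Equating the two counts gives $d\approx(N/k)^{2/3}$.

*Step 4: Making the checkpoints cheap.* A sharp step has a low-degree approximation if it lies near the end of the interval on which accuracy is required. Outside that interval the approximation is enormous. We place the constant 1 one step earlier and stop there when necessary. This decision depends on $x$, which fixed convex weights cannot express.

## 4 Simulating $k$-Induction by 1-Induction

In this section, we make Step 1 precise and derive a general limit on the gain from depth.

### 4.1 Potentials and Stopping Times

The next lemma is the usual backward induction for optimal stopping. Its proof is in Appendix A.

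**Lemma 4.1.**

(a) Let $h$ be a $k$-potential with bound $\beta$. Then $h\ge V$ on the reachable states. For every $t\ge0$, there is a stopping time $t\le\sigma\le t+k-1$ with
$$\mathbb E\big[([\varphi]\cdot(h-V))(X_\sigma)\big]\le\beta-V(s^*).$$

(b) A function $h$ is a $k$-potential if every reachable state $s$ satisfies one of the following:

- There is a stopping time $1\le\tau\le k$, not exceeding the termination time, with $\mathbb E_s h(X_\tau)\le h(s)$.
- All runs from $s$ terminate in fewer than $k$ iterations, and $V(s)\le h(s)$.

### 4.2 Accumulating Loops

**Definition 4.2 (Accumulating Loops).** Consider a loop with guard $n>0$, started with $n=N$. Suppose that its body applies one of finitely many polynomial maps $\mathcal T_\xi$, chosen independently with fixed probabilities, and that each map decrements $n$ by one.

The loop is *accumulating* if its variables have positive integer weights, with $n$ of weight 1, such that every increment $v\circ\mathcal T_\xi-v$ has weighted degree less than the weight of $v$.

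For constant increments, all weights can be 1, and weighted degree is ordinary degree. An update $x:=x+y$ is allowed when $x$ has a larger weight than $y$. In this subsection, $N$ is any positive integer.

**Theorem 4.3.** Consider an accumulating loop with $f\ge0$. Let $h$ be a polynomial $k$-potential with bound $\beta$ and weighted degree at most $d$, where $d\ge1$ and $40kd^2<N$. Then there is a polynomial 1-potential $h'$ of weighted degree at most $d$ with
$$h'(s^*)\le\frac{\beta}{1-40kd^2/N}.$$

The constant does not depend on the dimension, the probabilities or the size of the increments. We need a vector-valued form of the inequality of Ehlich and Zeller [8], proved in Appendix A.

**Lemma 4.4.** Let $g$ be a polynomial of degree at most $d$ with values in a real normed space. If $m\ge1$ and $\|g(u)\|\le K$ for $u=0,\dots,m$, then $\|g(1)-g(0)\|\le4d^2K/m$.

*Proof of Theorem 4.3.* Define operators on polynomials by $\Delta_\xi g=g\circ\mathcal T_\xi-g$, $\Delta=\mathbb E\Delta_\xi$ and $P=I+\Delta$. Each $\Delta_\xi$ lowers the weighted degree and annihilates constants. Hence $P^uh=\sum_{j\le d}\binom uj\Delta^jh$.

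By Lemma 4.1(a), $h\ge0$ on the reachable states. Put
$$\mu(t)=\mathbb E h(X_t),\qquad M=\max_{t\le N}\mu(t),\qquad \Gamma=\max_{t<N}\mathbb E|\Delta h(X_t)|.$$
We first show that $\Gamma\le20d^2M/N$. Fix $t<N$, and use the $L^1$ norm on functions of the first $t$ random choices.

Suppose $t<N/2$. The polynomial $u\mapsto P^uh(X_t)$ has norm $\mu(t+u)\le M$ for $u=0,\dots,N-t$. Lemma 4.4 gives $\mathbb E|\Delta h(X_t)|\le8d^2M/N$.

Suppose $t\ge N/2$. Let $Q_ug$ be the average of $g$ over the $\binom tu$ states obtained from $s^*$ by executing the first $t$ choices with $u$ of them omitted. Each such state is distributed as $X_{t-u}$, so
$$\|Q_ug\|\le\mathbb E|g(X_{t-u})|.$$

Let $z_i\in\{0,1\}$ indicate that choice $i$ is kept. The value being averaged is
$$\big((I+z_1\Delta_{\xi_1})\cdots(I+z_t\Delta_{\xi_t})g\big)(s^*).$$
Its degree in the $z_i$ is at most the weighted degree of $g$. A product of $j$ distinct $z_i$ averages to $\binom{t-u}j/\binom tj$. Thus $Q_ug$ is a polynomial in $u$ whose degree is at most the weighted degree of $g$.

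It follows that $Q_uh$, $Q_uP^uh$ and $Q_u\Delta h$ are polynomials in $u$ of degree at most $d$. For $u=0,\dots,t$, their norms are at most $M$, $M$ and $\Gamma$, respectively. The first two agree at $u=0$ and differ by $Q_1\Delta h$ at $u=1$. Three applications of Lemma 4.4 give
$$\mathbb E|\Delta h(X_t)|=\|Q_0\Delta h\|\le\|Q_1\Delta h\|+\frac{4d^2\Gamma}t\le\frac{(8M+4\Gamma)d^2}t.$$
The two cases yield $\Gamma\le(16M+8\Gamma)d^2/N$. Since $8d^2/N<1/5$, we obtain $\Gamma\le20d^2M/N$.

For $t\le N-k$, the stopping time in Lemma 4.1(a) precedes termination. As $V(X_t)$ is a martingale, $\mathbb Eh(X_\sigma)\le\beta$. Therefore
$$\mu(t)=\mathbb Eh(X_\sigma)-\mathbb E\sum_{u=t}^{\sigma-1}\Delta h(X_u)\le\beta+k\Gamma.$$
For $t>N-k$, we have $\mu(t)\le\mu(N-k)+k\Gamma$. Hence $M\le\beta+40kd^2M/N$.

Finally, let $h'=\sum_{j\le d}\binom nj\Delta^jh$, where $n$ is the program variable. Its weighted degree is at most $d$. At a reachable state, it equals the expected value of $h$ at termination. So $h'$ is a 1-potential, and $h'(s^*)=\mu(N)\le M$. ∎

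## 5 Degree Lower Bounds via Weighted Polynomials

In this section, we show that for Walk the error of ordinary induction persists up to depth $\Omega(N/d^{3/2})$. We then treat the convex relaxation and the grid benchmark.

### 5.1 A Weighted Estimate

Markov's inequality improves for polynomials with zeros at the endpoints. Inequalities of this kind are classical [13], and Appendix B proves the form we need.

**Lemma 5.1.** Suppose that $\deg q\le D$ and that $q$ has zeros of order at least $J\ge1$ at both $1$ and $-1$. Then
$$\max_{[-1,1]}|q'|\le\frac{5D^2}J\max_{[-1,1]}|q|.$$

Put $\gamma=10^{-12}$ and $R=\sqrt{dN}/2$. Let $\omega(x)=(1-x^2/R^2)^d$ for $|x|\le R$, and $\omega(x)=0$ otherwise. Note that $\omega(x)\le e^{-4x^2/N}$. In the next lemma, $X_t$ and $V$ refer to Walk, and $z^+=\max\{z,0\}$.

**Lemma 5.2.** Let $k,d\ge1$ with $kd\le\gamma N$. Let $h$ be a polynomial of degree at most $d$, and let $w:\mathbb R\to[0,1]$. Suppose that
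$$F(n,x)=h(n,x)\,w(n)\,\omega(x)$$
attains its maximum modulus $M$, and that the following hold.

1. There are $n_0\le\gamma N/d$ and $x_0\in\{0,1\}$ with $w(n_0)\ge1/2$ and $h(n_0,x_0)\ge1/2$.
2. For each $n$ with $w(n)>0$, there are an integer $t\ge N/2$ and a stopping time $t\le\sigma\le\min\{t+k,N\}$ such that, surely,
$$|N-\sigma-n|\le k,\qquad \sup_x|F(N-\sigma,x)-F(n,x)|\le\gamma M,$$
and such that $\mathbb E\big[(|h|-V)^+(X_\sigma)\cdot[\,|W_\sigma|\le R\,]\big]\le\varepsilon$.

Then $\varepsilon\ge\gamma/\sqrt d$.

*Proof.* Suppose that $\varepsilon<\gamma/\sqrt d$. By Lemma 5.1 with $D=3d$ and $J=d$, each $F(n,\cdot)$ is $\ell M$-Lipschitz on $\mathbb R$, where $\ell=90\sqrt{d/N}$. Put
$$\rho=\frac1{800\ell}=\frac{\sqrt{N/d}}{72000}.$$
Then $2\sqrt k\le\rho\le\sqrt N/6$ and $R+\rho\le N/2$.

For $w(n)>0$ and $|y|\le R$, take $t,\sigma$ from assumption 2 and define the event
$$E(n,y)=\{|W_t-y|\le\rho,\ \ |W_\sigma-W_t|\le\rho\}.$$

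*Claim: the inequality $|F(X_\sigma)|-V(X_\sigma)\ge1/32$ cannot hold throughout $E(n,y)$.*

At least $\rho/2$ support points of $W_t$ lie within $\rho$ of $y$. Conditionally on the first $t$ steps, $W_\sigma-W_t$ has second moment at most $k\le\rho^2/4$. So (1) gives
$$\mathbb P(E(n,y))\ge\frac{3\rho}{8\sqrt{2N}}\,e^{-2(|y|+\rho)^2/N}.$$
On this event, $2(|y|+\rho)^2\le4W_\sigma^2+36\rho^2\le4W_\sigma^2+N$. Also, $(|h|-V)\omega\ge|F|-V$. If the inequality held throughout the event, then there we would have $|W_\sigma|\le R$ and
$$(|h|-V)(X_\sigma)\ge\frac1{32e}\,e^{2(|y|+\rho)^2/N}.$$
This gives $\varepsilon\ge\rho/(352\sqrt N)>\gamma/\sqrt d$, which proves the claim.

First choose $(n,y)$ with $|F(n,y)|=M$, noting that $M>0$ by assumption 1. On $E(n,y)$,
$$|F(X_\sigma)|\ge M-\gamma M-2\rho\ell M\ge M/2.$$
Since $V\le1$, the claim implies $M\le3$.

Next, $\omega(x_0)\ge1-4/N\ge1/2$, so $F(n_0,x_0)\ge1/8$. On $E(n_0,-3\rho)$ we have $-5\rho\le W_\sigma\le-\rho$, and hence
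$$F(X_\sigma)\ge\tfrac18-\gamma M-6\rho\ell M\ge\tfrac1{16}.$$
On the same event, the second-moment bound gives
$$V(X_\sigma)\le\frac{N-\sigma}{\rho^2}\le\frac{n_0+k}{\rho^2}\le2\gamma\cdot72000^2<\frac1{32}.$$
This contradicts the claim. ∎

### 5.2 Lower Bound for $k$-Induction

**Theorem 5.3.** There is an absolute constant $c>0$ with the following property. If $d\ge1$ and $kd^{3/2}\le cN$, then every polynomial $k$-potential for Walk of degree at most $d$ has bound at least $1/2+\gamma/\sqrt d$. Consequently,
$$D_k(N,\varepsilon)=\Omega\big(\min\{\varepsilon^{-2},(N/k)^{2/3}\}\big).$$

*Proof.* Let $h$ have bound $1/2+\varepsilon$. We construct a weight $w$ for Lemma 5.2. Put
$$n_{\min}=\frac{\gamma N}{2d},\qquad a=\big\lceil\sqrt{d/\gamma}\,\big\rceil,\qquad J=\lceil d/a\rceil.$$
Let $u$ map $[n_{\min},N/2]$ affinely onto $[-1,1]$, with $u(n_{\min})=1$. Define
$$w(n)=\big(1-T_a(u(n))^2\big)^J$$
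on this interval, and $w(n)=0$ elsewhere.

On the interval, both $w$ and $F(\cdot,x)$ have degree at most $d+2aJ\le3aJ$. Both vanish to order at least $J$ at the endpoints. Since $|u'|\le8/N$, Lemma 5.1 shows that $w$ is $\ell'$-Lipschitz and $F(\cdot,x)$ is $\ell'M$-Lipschitz on $\mathbb R$, where
$$\ell'=\frac{360a^2J}N\le\frac{360a(a+d)}N=O(d^{3/2}/N).$$
Choose $c$ so small that $k\ell'\le\gamma$ and $k\le n_{\min}/2$. In particular, $kd\le\gamma N$.

The weight equals 1 at the point $n_*$ with $u(n_*)=\cos(\pi/(2a))$, and
$$n_*\le n_{\min}+\frac{\pi^2N}{32a^2}\le\frac{\gamma N}d.$$
So $n_0=\lfloor n_*\rfloor$ satisfies $w(n_0)\ge1-\ell'\ge1/2$. Choose $x_0\in\{0,1\}$ with $n_0+x_0$ odd. This state is reachable, and $h(n_0,x_0)\ge V(n_0,x_0)\ge1/2$. This is assumption 1.

Given $n$ with $w(n)>0$, apply Lemma 4.1(a) with $t=N-\lfloor n\rfloor$. The resulting stopping time satisfies $|N-\sigma-n|\le k$ and $N-\sigma\ge n_{\min}/2>0$. So it precedes termination, and assumption 2 follows from $k\ell'\le\gamma$. Lemma 5.2 now gives $\varepsilon\ge\gamma/\sqrt d$. ∎

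### 5.3 Lower Bound for the Convex Relaxation

The polynomial experiments in [1] use depth 2 with the convex relaxation. For Walk, this requires the same order of degree as ordinary induction.

**Theorem 5.4.** Both $D_2^{\rm rel}(N,\varepsilon)$ and $D_1(N,\varepsilon)$ are $\Theta(\min\{\varepsilon^{-2},N\})$.

*Proof.* By (3), it suffices to bound $D_2^{\rm rel}$ from below. Let $h$ be a relaxed potential of degree $1\le d\le\gamma N/2$ with bound at most $1/2+\varepsilon$.

The function $g=h-V$ is nonnegative on the reachable states and also satisfies (2). The bound of $h$ is $\min\{h(s^*),\mathbb Eh(X_1)\}$, so $\mathbb Eg(X_{t_0})\le\varepsilon$ for some $t_0\in\{0,1\}$.

Define $\pi_{t_0}=1$ and $\pi_{t+1}=1-\pi_t\,\kappa(\xi_{t+1})$. Then $\pi_t\in[0,1]$ is the conditional probability that repeated use of the stopping rule in (2) stops at time $t$. Put
$$y_t=\mathbb E\big[\pi_tg(X_t)+(1-\pi_t)g(X_{t+1})\big].$$
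For $t\le N-2$, write $\kappa=\kappa(\xi_{t+1})$. Condition (2) gives
$$y_{t+1}=\mathbb E\Big[(1-\pi_t)g(X_{t+1})+\pi_t\big((1-\kappa)g(X_{t+1})+\kappa g(X_{t+2})\big)\Big]\le y_t.$$
Thus $\mathbb E[\pi_tg(X_t)]\le\varepsilon$ for $t_0\le t\le N-1$.

Choose $t\in\{N-2,N-1\}$ such that $m=t-t_0$ is even. Expanding the recursion gives
$$\mathbb E[\pi_t\mid W_t]=\sum_{i=0}^m(-1)^ia_i,\qquad a_i=\mathbb E[\kappa(\xi_t)\cdots\kappa(\xi_{t-i+1})\mid W_t],\quad a_0=1.$$
Given $W_t$, the signs are exchangeable. So $a_{i-1}-2a_i+a_{i+1}$ is the conditional mean of a product of $i-1$ factors $\kappa(\xi_j)$ and two factors $1-\kappa(\xi_j)$, at distinct indices. It is therefore nonnegative, and
$$\sum_{i=0}^m(-1)^ia_i=\frac{a_0+a_m}2+\frac12\sum_{\substack{0<i<m\\ i\text{ odd}}}(a_{i-1}-2a_i+a_{i+1})\ge\frac12.$$

Hence $\mathbb Eg(X_t)\le2\varepsilon$. Apply Lemma 5.2 with $k=1$, $\sigma=t$, and $w$ the indicator of the single point $n_0=N-t$. It gives $2\varepsilon\ge\gamma/\sqrt d$. ∎

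### 5.4 Extensions: The Grid Benchmark

The benchmarks *grid small* and *grid big* of [1, 3] are the cases $m=10$ and $m=1000$ of
$$\text{Grid}:\qquad\textbf{while}\,(a<m\wedge b<m)\,\{\ \{a:=a+1\}\,[1/2]\,\{b:=b+1\}\ \}$$
with $f=[a<m\wedge b\ge m]$. We start at $(0,0)$.

**Corollary 5.5.** There is an absolute constant $c'>0$ with the following property. If $d\ge1$, $d^3\le c'm$ and $kd^{3/2}\le c'm$, then the best bound of a polynomial $k$-potential of degree at most $d$ for Grid is $1/2+\Theta(d^{-1/2})$.

*Proof.* Put $N=2m-1$, $n=N-a-b$ and $x=b-a$. In these coordinates, Grid is Walk with the guard $|x|<n$. It exits at $|x|=n+1$, where its return value equals $V(n,x)$. So the two loops have the same value function on the states of Grid. The 1-potentials behind (3) dominate $V$, and they give the upper bound.

For the lower bound, use the weight from the proof of Theorem 5.3 and the stopping times that Lemma 4.1(a) provides for Grid. For small $c'$, we have $N-\sigma\ge n_{\min}/2>R$. The quantity $t+|W_t|$ never decreases. Thus, whenever $|W_\sigma|\le R$, Grid has not terminated by time $\sigma$ and its state is $(N-\sigma,W_\sigma)$. The state $(n_0,x_0)$ is also reachable in Grid. Both assumptions of Lemma 5.2 therefore hold as before. ∎

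*Remark.* Our constants make Corollary 5.5 an asymptotic statement. It gives no numerical information for $m=10$ or $m=1000$.

## 6 Constructing Potentials of Nearly Optimal Degree

In this section, we match Theorem 5.3 at every depth $k\ge2$.

**Theorem 6.1.** Let $2\le k\le N$ and $\Lambda=\ln(N/\varepsilon)$. Then
$$D_k(N,\varepsilon)=O\big((N/k)^{2/3}\Lambda+(N/k)^{7/12}\Lambda^4\big).$$

Together with (3), this gives the upper bound stated in the introduction.

### 6.1 Polynomial Building Blocks

The following three lemmas use standard approximation techniques. They are proved in Appendix C.

**Lemma 6.2 (Truncation).** Let $t,n\ge1$ with $t+n$ odd, and let $m\ge0$. There is a polynomial $q$ of degree at most $m$ such that $\mathbb Eq(W_{t+n})=1/2$, $\mathbb Eq(W_{t+n})^2\le1/2$, and
$$|\widehat q(n,x)-V(n,x)|^2\le\sqrt{2t}\,\exp\Big(\frac{x^2}t-\frac{mn}{t+n}\Big)$$
on the support of $W_t$. On this support, $\widehat q(n,\cdot)$ agrees with a polynomial $q_0$ of degree at most $m$ that satisfies $|q_0(x)|\le(m+1)(t+1+|x|)^{2m}$ for all real $x$.

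**Lemma 6.3 (Cutoff).** Let $0<r\le b$ and $0<\eta<1/2$. There is a polynomial $\chi$ of degree $O(\sqrt{b/r}\,\log(1/\eta))$ such that, for $y\in[0,b]$,
$$0\le\chi(y)\le1,\qquad \chi(y)\ge1-\eta\ \text{ if }y\le r,\qquad\chi(y)\le\eta\ \text{ if }y\ge12r.$$

Our checkpoints are the counter values in
$$Z=\{0\le n\le N:\ n\equiv0\text{ or }-1\pmod k\}\cup\{N\}.$$

**Lemma 6.4 (Selectors).** Let $2\le k\le N$, $1\le L\le N$ and $0<\eta<1/2$. Let $Y$ be a subset of $\{0,\dots,L-1\}$, or the set $\{L,\dots,N\}$. There is a polynomial $\ell_Y$ of degree
$$O\Big(\sqrt{N/L}\,\big((L/k+1)\log N+\log(1/\eta)\big)\Big)$$
with $\ell_Y\ge\mathbf 1_Y$ on $\{0,\dots,N\}$ and $\ell_Y\le\mathbf 1_Y+\eta$ on $Z$.

### 6.2 Proof of Theorem 6.1

By (3) and monotonicity in $k$, we may assume that $N\ge9$ and $2\le k\le N/4$. Put
$$\nu=\frac Nk,\qquad L=k\lfloor\nu^{1/3}\rfloor-1,\qquad\delta=\frac\varepsilon{50N},\qquad\lambda=\lceil\ln(1/\delta)\rceil,\qquad R_0=3\sqrt{\lambda N}.$$
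Then $k-1\le L\le N/2$, $N/L\le4\nu^{2/3}$ and $\lambda=O(\Lambda)$.

To control large values of $|x|$, define
$$A(x)=\delta^{-1}(x/R_0)^{2\lambda},\qquad U=V+\widehat A.$$
The process $U(X_t)$ is a nonnegative martingale. Jensen's inequality gives $\widehat A(n,x)\ge1/\delta$ for $|x|\ge R_0$. Since $\mathbb EW_N^{2\lambda}\le(\lambda N)^\lambda$, we also have $\widehat A(N,0)\le9^{-\lambda}/\delta\le\delta$.

**Stage 1: The iterations with $n\ge L$.** Apply Lemma 6.2 with $t=N-L$ and $n=L$. For $|x|\le R_0$ we have $x^2/t\le18\lambda$. So degree $O(\nu^{2/3}\Lambda)$ suffices for $|\widehat q(L,x)-V(L,x)|\le\delta$ at all reachable $(L,x)$ with $|x|\le R_0$.

Let $B$ be the extension of $q+\delta q^2+A$. Using $z+\delta z^2\ge-1/(4\delta)$, we obtain on the reachable states
$$B(s^*)\le\tfrac12+2\delta,\qquad B\ge-\tfrac1{4\delta},\qquad B(L,x)\ge\min\{1,\ U(L,x)-\delta\}.\tag{4}$$
For the last inequality, use $B\ge\widehat q+\widehat A$ when $|x|\le R_0$, and $B\ge3/(4\delta)$ otherwise.

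**Stage 2: The polynomials at the checkpoints.**

**Lemma 6.5.** Let $k-1\le n\le L$ and $r=5\sqrt{\lambda n}$. There is a polynomial $p_n$ of degree $O(\nu^{1/4}\Lambda^3)$ such that:

- (S1) $p_n(x)\ge\min\{1,U(n,x)-\delta\}$ at all reachable $(n,x)$;
- (S2) $p_n(x)\le U(n,x)+4\delta$ at all reachable $(n,x)$ with $-2R_0\le x\le r$;
- (S3) $-1/(4\delta)\le p_n(x)\le\exp(O(\nu^{1/4}\Lambda^4))$ for all real $|x|\le N$.

*Proof.* Let $I=[-2R_0-r,\,2r]$. Since $n\ge k/2$, its length is $O(\sqrt\nu\,r)$. Call an integer $x$ *admissible* if $n+x$ is odd.

Choose an integer $t\in[(34r)^2,(34r)^2+2]$ with $t+n$ odd. Then $t/n=O(\Lambda)$. Lemma 6.2 gives a polynomial $q_0$ of degree $O(\Lambda^2)$ with $|q_0(x)-V(n,x)|\le\delta/4$ at all admissible $|x|\le34r$. It also gives $|q_0|\le K$ on $I$, for some $K$ with $1\le K\le\exp(O(\Lambda^3))$.

Take $\chi$ from Lemma 6.3 with parameters $3r$, $2R_0+3r$ and $\delta/(4K)$. Put $p(x)=\chi(2r-x)\,q_0(x)$, which has degree $O(\nu^{1/4}\Lambda^3)$. We check that $|p(x)-V(n,x)|\le\delta$ at every admissible $x\in I$.

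- If $x\ge-r$, then $|p-q_0|\le\delta/4$ and $|q_0-V|\le\delta/4$.
- If $x<-r$, then $V(n,x)\le\delta/4$ by (1). For $x\ge-34r$ we have $|p|\le|q_0|\le\delta/2$. For $x<-34r$ the cutoff gives $|p|\le\delta/4$.

Let $T$ be a Chebyshev polynomial rescaled to $[-2R_0,r]$. Outside $I$, its rescaled argument has modulus $1+\Omega(\nu^{-1/2})$. So degree $O(\nu^{1/4}\Lambda)$ suffices for $|T|\ge1/\delta$ outside $I$. Define
$$p_n=p+\delta p^2+\delta T^2+\widehat A(n,\cdot).$$

At admissible points of $I$, this is at least $U-\delta$. Outside $I$, it is at least $3/(4\delta)\ge1$. This proves (S1). On $[-2R_0,r]$ we have $|T|\le1$, which gives (S2). The lower bound in (S3) is immediate. Finally, $|p_n|\le\exp(O(\Lambda^3))$ on $[-1,1]$, so Chebyshev's growth inequality gives the upper bound in (S3). ∎

**Stage 3: An almost inductive function.** On the reachable states, define
$$g(n,x)=\begin{cases}B(n,x)&\text{if }n\ge L,\\ p_n(x)&\text{if }n<L\text{ and }n\equiv-1\pmod k,\\ 1&\text{otherwise.}\end{cases}$$

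**Lemma 6.6.** Let $s=(n,x)$ be reachable. If $n<k$, then $g(s)\ge V(s)-\delta$. If $n\ge k$, there is a stopping time $1\le\tau\le k$ with $n-\tau\in Z$ and $\mathbb E_sg(X_\tau)\le g(s)+7\delta$.

*Proof.* The first assertion follows from (4) and (S1). Now let $n\ge k$.

If $n>L$, stop at the next counter value congruent to $-1$ modulo $k$. This value is at least $L$, and $B(X_t)$ is a martingale. If $n\le L$ and $n\not\equiv-1$, stop at the next multiple of $k$. In this case $g=1$ at both ends.

It remains to treat $n\le L$ with $n\equiv-1$. Put $n'=n-k$, so that $n'\ge k-1$ and $n\le3n'$. After $k-1$ steps the value of $g$ is 1. After $k$ steps it is given by $p_{n'}$.

If $U(s)\ge1-\delta$, then $g(s)\ge1-2\delta$ by (4) or (S1), and we take $\tau=k-1$.

Otherwise $g(s)\ge U(s)-\delta$. Moreover, $\widehat A(s)<1$ forces $|x|<R_0$, and $V(s)<1-\delta$ forces $x<\sqrt{2\lambda n}$ by (1). Let $\tau=k-1$ if the first $k-1$ steps have total displacement exceeding $\sqrt{2\lambda n'}$ in modulus. This has probability at most $2\delta$. In all other cases let $\tau=k$. Then the final position $x'$ satisfies
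$$-2R_0\le x'\le\sqrt{6\lambda n'}+\sqrt{2\lambda n'}+1\le5\sqrt{\lambda n'}.$$
By (S2) and $U\ge0$, we have $g(X_\tau)\le U(X_\tau)+4\delta+[\tau=k-1]$. Taking expectations gives $\mathbb E_sg(X_\tau)\le U(s)+6\delta\le g(s)+7\delta$. ∎

**Stage 4: Assembling one polynomial.** Partition $\{0,\dots,N\}$ into $Y_1,Y_2,Y_3$ according to the three cases in the definition of $g$. Put $\overline B=B+1/\delta$, so that $\overline B\ge3/(4\delta)$. With the selectors of Lemma 6.4, define
$$h_0=-\frac1\delta+\ell_{Y_1}(n)\,\overline B(n,x)+\sum_{j\in Y_2}\ell_{\{j\}}(n)\Big(p_j(x)+\frac1\delta\Big)+\ell_{Y_3}(n)\Big(1+\frac1\delta\Big).$$

Every selector multiplies a nonnegative quantity, so $h_0\ge g$ on the reachable states. By (S3), we can choose $\eta$ with $\log(1/\eta)=O(\nu^{1/4}\Lambda^4)$ such that
$$h_0\le g+\delta^2\overline B\qquad\text{at all reachable states with }n\in Z.$$
The selectors then have degree $O(\nu^{1/3}(\nu^{1/3}\Lambda+\nu^{1/4}\Lambda^4))$. Hence
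$$h=h_0+11\delta^2(n+1)\overline B$$
has the degree claimed in Theorem 6.1.

**Correctness.** We verify Lemma 4.1(b), using $7\delta\le10\delta^2\overline B$. If $n<k$, then $h\ge V-\delta+11\delta^2\overline B\ge V$. If $n\ge k$, take $\tau$ from Lemma 6.6. Since $\overline B(X_t)$ is a positive martingale and $\tau\ge1$,
$$\mathbb E_sh(X_\tau)\le g(s)+7\delta+(1+11n)\delta^2\overline B(s)\le g(s)+11(n+1)\delta^2\overline B(s)\le h(s).$$
So $h$ is a $k$-potential. Finally, $N\in Z$ and $\overline B(s^*)\le2/\delta$, so its bound is at most
$$h(s^*)\le\tfrac12+2\delta+2(11N+12)\delta\le\tfrac12+\varepsilon.\qquad∎$$

### 6.3 Sharpness of the Simulation Theorem

The selectors also show that Theorem 4.3 fails badly slightly beyond its threshold.

**Proposition 6.7.** Give Walk the return function $[x=1]$. Let $N$ be odd and sufficiently large, and let $k=\lceil\sqrt N\rceil$. For some $d=O(N^{1/4}\log N)$, so that $kd^2=O(N\log^2N)$, there is a $k$-potential of degree at most $d$ with bound $O(N^{-1/4})$. Every 1-potential of degree at most $d$ has bound $\Omega(N^{-1/8}/\sqrt{\log N})$.

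*Proof.* Apply Lemma 6.4 with $L=k-1$, $Y=\{0,\dots,k-2\}$ and $\eta=N^{-2}$. Put
$$h=(k-1)^{-1/2}+\ell_Y(n)+\eta n.$$
For $n<k$, this dominates the expected return value, because $\max_x\mathbb P(W_{k-1}=x)\le(k-1)^{-1/2}$. For $n\ge k$, stopping at the next counter value congruent to $-1$ modulo $k$ does not increase $h$. So $h$ is a $k$-potential with the stated degree and bound.

Now let $h'$ be a 1-potential of degree at most $d$. It is nonnegative at the reachable terminal states, and it satisfies $h'(0,1)\ge1$ and $\mathbb Eh'(X_N)\le h'(s^*)$. Apply Lemma 5.2 with $k=1$, $\sigma=N$ and $w$ the indicator of $\{0\}$. It gives $h'(s^*)\ge\gamma/\sqrt d$. ∎

## 7 Related Works & Conclusion

We have limited the gain from $k$-induction on accumulating loops, and determined its degree saving on the simple random walk up to logarithmic factors. Three questions remain open: removing these factors, attaining Theorem 6.1 over real interval invariants, and analysing the convex relaxation at depths above 2. We now compare our results with the closest work.

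Latticed $k$-induction is due to Batz et al. [2], who also show that some true bounds are not $k$-inductive for any $k$. Their examples concern a given candidate, whereas our lower bounds cover all candidates of a given degree. The polynomial potentials and the relaxation that we study are those of Yang et al. [1]. Later work treats the rule algebraically [14] and implements it with decision diagrams [15]. Kordabad et al. [16] give a system with no polynomial certificate of almost-sure reachability. We know of no earlier matching depth–degree bounds for latticed $k$-induction.

For $k=1$, our problem for Walk is one-sided polynomial approximation of majority. Benjamini, Gurel-Gurevich and Peled [4] determine its error up to a logarithmic factor, and Diakonikolas et al. [5] treat general halfspaces. We claim no novelty for that case. Bun and Steinke [6] use weighted Markov inequalities to obstruct the approximation of a jump, and Lemma 5.2 follows this idea. Our addition is the treatment of a polynomial that is controlled only at adaptive stopping times.

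Our selectors use the method of interpolating near an endpoint and damping elsewhere, known from approximate inclusion–exclusion [10]. The ability of a polynomial to be small on a grid and very large between its points was quantified by Coppersmith and Rivlin [9]. Here that ability, combined with state-dependent stopping, is what separates exact 2-induction from its relaxation.

## A Supplementary Material for Section 4

### A.1 Proof of Lemma 4.1

(a) The potential condition gives $\Phi(H_{k-1})=H_k\le H_{k-1}$. So $H_{k-1}(X_t)$ is a supermartingale that dominates $f$ at termination. Hence $h\ge H_j\ge H_{k-1}\ge V$ for $j\le k-1$, and
$$\mathbb E(H_{k-1}-V)(X_t)\le\beta-V(s^*).$$

Let $\sigma=t+i$, where $i\ge0$ is the first index at which $X_{t+i}$ is terminal or $H_{k-1-i}(X_{t+i})=h(X_{t+i})$. Since $H_0=h$, we have $i\le k-1$.

At each earlier index, $H_{k-1-i}=pre_C(H_{k-2-i})$ at the current state. Thus $(H_{k-1-i}-V)(X_{t+i})$ is a nonnegative martingale until $\sigma$. At $\sigma$, it is at least $[\varphi]\cdot(h-V)$. Optional stopping proves the claim.

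(b) Start from $s$. Put $Y_0=\Phi(H_{k-1})(s)$ and $Y_i=H_{k-i}(X_i)$ for $1\le i\le k$. For $i<k$ we have $Y_i\le\Phi(H_{k-i-1})(X_i)$. So $Y$ is a submartingale until termination, and $Y_i\le f(X_i)$ at a terminal state with $i<k$. Also, $Y_i\le h(X_i)$ for $i\ge1$.

Optional stopping gives $Y_0\le\mathbb E_sh(X_\tau)$ in the first case and $Y_0\le V(s)$ in the second. In both cases, $Y_0\le h(s)$. ∎

### A.2 Proof of Lemma 4.4

By applying a norm-one functional that attains the norm of $g(1)-g(0)$, we may assume that $g$ is real-valued. If $m<2d^2$, the trivial bound $2K$ suffices.

Otherwise let $K'=\max_{[0,m]}|g|$. Markov's inequality gives $|g'|\le2d^2K'/m$. Every point of $[0,m]$ is within $1/2$ of an integer, so $K'\le K+K'/2$. Hence $|g'|\le4d^2K/m$. ∎

## B Supplementary Material for Section 5

*Proof of Lemma 5.1.* Normalize so that $|q|\le1$ on $[-1,1]$, and let $G(\theta)=q(\cos\theta)$. Bernstein's inequality gives $|G^{(j)}|\le D^j$. The function $G'$ vanishes to order at least $m=2J-1$ at multiples of $\pi$.

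Let $\alpha$ be the distance from $\theta$ to the nearest such multiple, so that $\alpha\le\frac\pi2|\sin\theta|$. Taylor's theorem and $m!\ge(m/e)^m$ give
$$|G'(\theta)|\le D\min\{1,(eD\alpha/m)^m\}\le\frac{eD^2\alpha}m\le\frac{5D^2}J|\sin\theta|.$$
Since $G'(\theta)=-q'(\cos\theta)\sin\theta$, the claim follows. ∎

## C Supplementary Material for Section 6

### C.1 Proof of Lemma 6.2

Expand $[W_{t+n}>0]$ in the orthonormal basis of products of signs, and keep the terms of degree at most $m$. The result is symmetric, so it equals $q(W_{t+n})$ with $\deg q\le m$. Its mean is $1/2$. By Parseval's identity, its second moment is at most $1/2$.

Conditioning on the first $t$ signs retains exactly the terms supported on them. By symmetry, the retained fraction of the squared coefficients of degree $j$ is
$$\binom tj\Big/\binom{t+n}j\le\Big(\frac t{t+n}\Big)^j.$$
Therefore $\mathbb E\,|\widehat q(n,W_t)-V(n,W_t)|^2\le e^{-mn/(t+n)}$. Dividing by $\mathbb P(W_t=x)$ and using (1) gives the pointwise estimate.

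The conditioned expansion equals $q_0(W_t)$ for a polynomial $q_0$ of degree at most $\min\{m,t\}$. The expansion has at most $(t+1)^m$ terms, each of modulus at most 1. Lagrange interpolation at $\min\{m,t\}+1$ support points gives the stated growth bound. ∎

### C.2 Proof of Lemma 6.3

Let $a=\lfloor\sqrt{b/r}\rfloor$ and write $y=b\sin^2\theta$. The Fejér kernel
$$Q(y)=\Big(\frac{\sin a\theta}{a\sin\theta}\Big)^2=\frac1{a^2}\sum_{i,j=1}^a\cos\big(2(i-j)\theta\big)$$
is a polynomial in $y$ of degree less than $a$, with values in $[0,1]$ on $[0,b]$.

Since $\cos2j\theta\ge1-2j^2\sin^2\theta$, we have $Q(y)\ge1-a^2y/(3b)\ge2/3$ for $y\le r$. For $y\ge12r$, we have $Q(y)\le b/(a^2y)\le4r/y\le1/3$.

Let $m$ be the least odd integer with $m\ge18\ln(1/\eta)$. Let $\chi(y)$ be the probability that a majority of $m$ independent trials succeed, each with probability $Q(y)$. This is a polynomial of degree at most $ma$. Hoeffding's inequality gives the required bounds. ∎

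### C.3 Proof of Lemma 6.4

It suffices to prove the two inequalities with $\mathbf 1_Y$ replaced by any $u:\{0,\dots,N\}\to[-1,1]$ that vanishes for $n\ge L$. For $Y=\{L,\dots,N\}$, take $u=\mathbf 1_Y-1$ and add 1 to the result.

Let $Z'=Z\cap[0,12L]$ and $z=|Z'|=O(L/k+1)$. The Lagrange interpolant $p$ of $u$ on $Z'$ satisfies $|p|\le zN^z$ on $[0,N]$. Put
$$G(n)=p(n)+(zN^z+1)\prod_{j\in Z'}(n-j)^2.$$
Then $G=u$ on $Z'$, and $G\ge1\ge u$ at the other integers of $[0,N]$. Moreover, $|G|\le K$ on $[0,N]$ for some $K$ with $1\le K\le N^{O(z)}$.

Take $\chi$ from Lemma 6.3 with parameters $L$, $N$ and $\eta/(2K)$, and put $\ell=\chi G+\eta/2$. This polynomial has the stated degree.

For integers $0\le n<L$, we have $G\le\ell\le G+\eta$, which gives both inequalities. For integers $L\le n\le N$, we have $\ell\ge0=u$. If such an $n$ lies in $Z'$, then $G(n)=0$. If it lies in $Z\setminus Z'$, then $\chi(n)G(n)\le\eta/2$. In both cases, $\ell(n)\le\eta$. ∎
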